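# Pairwise Coding of Indivisible Packets Achieves the Sum Capacity of Undirected Networks within a Subpolynomial Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study multiple unicast sessions in an undirected network where packets cannot be split and each link can be used once. Routing in this model is the edge-disjoint paths problem, and on $n$ nodes it can fall short of the sum capacity by a factor $\Omega(\sqrt n)$. We show that pairwise inter-session network coding makes this loss subpolynomial on every undirected network. Let $M$ be the number of links plus the number of sessions. There is a code in which every transmitted packet is the XOR of at most two source packets, and whose total throughput is within a factor $2^{O(\sqrt{\log M}(\log\log M)^{3/2})}$ of the cut-set bound. The grail is the only coding structure it uses. A centralized randomized algorithm finds the code in expected polynomial time. A factor of the same form holds for any sum of concave nondecreasing utilities that vanish at zero, measured against the best code in this model, linear or not. The guarantees concern totals and not individual sessions.**

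***Index Terms*—Inter-session network coding, multiple unicast, undirected networks, rate control, edge-disjoint paths, integrality gap.**

## I. Introduction and Related Work

Rate control is usually posed over fractional flows, whereas links carry whole packets. Khreishah, Wang, and Shroff [1] work with both models. Their rate control algorithm superposes small integral configurations, each mixing two packets. By a theorem of Wang and Shroff [2], these configurations are essentially the butterfly and the grail. This raises a basic question: how much of the capacity of a network can such elementary operations reach when packets really are indivisible? We answer it, up to a subpolynomial factor, for the total throughput of undirected networks.

To see why coding should help, consider the grail. It consists of two disjoint paths, carrying packets $X$ and $Y$, and three rungs that meet both paths in the same order. Using the rungs in alternating directions gives

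$$(X,Y)\to(X,X\oplus Y)\to(Y,X\oplus Y)\to(Y,X). \tag{1}$$

Thus two packets can cross without sharing a link. Such XOR crossovers are classical in circuit design [3].

Without coding, the integral model is the edge-disjoint paths problem. Its optimum can be $\Omega(\sqrt n)$ times smaller than the fractional one [4], and the matching bound $O(\sqrt n)$ is proved in [5]. For no $\epsilon>0$ does it admit a $2^{O(\log^{1-\epsilon}n)}$-approximation, unless $\mathsf{NP}\subseteq\mathsf{RTIME}(n^{\mathrm{poly}\log n})$ [6]. Polylogarithmic factors are known when each link may be used twice [7], or when the minimum cut is $\Omega(\log^5 n)$ [8].

Li and Li [9] observed that coding can outperform integral routing in undirected networks. Their conjecture that it never outperforms fractional routing was recently disproved (see [10]), although that advantage is at most logarithmic. To our knowledge, the best general lower bound for codes that use each link once was the one inherited from routing.

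Placing a grail at every conflict between routes does not improve this bound. A conflict need not have spare links near it. Moreover, a grail releases neither packet until both have arrived, so several grails can deadlock.

Our contributions are the following.

1) Every undirected network has a pairwise XOR code that uses each link at most once and attains an $M^{-o(1)}$ fraction of the cut-set bound on the sum rate (Theorem 1). No connectivity assumption is needed, and packets may be single bits.

2) Sums of concave nondecreasing utilities that vanish at zero can be maximized over all codes using each link at most once, within a factor $2^{O(\sqrt{\log M}(\log\log M)^{3/2})}$ (Theorem 2). This factor is below the hardness threshold for routing in [6].

3) Consequently, on every undirected instance, the throughput gain of such codes over integral routing equals the integrality gap of the flow relaxation, up to a factor $M^{o(1)}$.

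The proof builds on several ideas from the routing literature:

- grouping and well-linked decompositions [11], [12];
- clustering and its potential function [13], [7];
- random splitting of a network [8] and layered vertex sampling [14];
- path-of-sets systems and their doubling [15], [16];
- the cut-matching game [17] and random intermediate destinations [18].

The new steps resolve all conflicts by grails (Lemmas 2 and 4), remove deadlocks without losing a packet (Lemma 3), and separate sources from their own sinks (Proposition 1).

Section II gives the model, and Section III states the problem. Section IV presents the algorithm and the main theorems. Section V constructs the code, and Section VI concludes. The longer proofs are in the appendices.

## II. Settings and Preliminaries

### A. System Settings

The network is an undirected multigraph $G=(V,E)$ with $N$ sessions $(s_i,t_i)$, where $s_i\ne t_i$. Put $M=|E|+N$. We write $e(U,U')$ for the number of edges between disjoint vertex sets, and $e(U)=e(U,V\setminus U)$. Logarithms are binary, and disjoint paths means edge-disjoint paths.

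A packet is a bit string of a fixed length. A *one-shot code* is a fixed sequence of transmissions that uses each link at most once, in one direction. Each transmission is one packet, which is an arbitrary function of what the sender holds at that time. The code *delivers* $(x_1,\dots,x_N)$ if each $t_i$ recovers $x_i$ independent packets originating at $s_i$. A *pairwise XOR code* is a one-shot code in which every transmitted packet is the XOR of at most two source packets.

### B. Preliminary Results

The *cut region* consists of the vectors $R\ge0$ such that

$$\sum_{i:\,|\{s_i,t_i\}\cap U|=1}R_i\le e(U)\qquad\text{for all }U\subseteq V. \tag{2}$$

It contains the capacity region, for which nonlinear codes of arbitrary block length are allowed [19]. In particular, it contains every vector delivered by a one-shot code.

Besides textbook facts on flows and probability, we use two results.

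- If $R$ satisfies (2), then $R/O(\log M)$ is achievable by fractional routing [20], [21].
- For nonnegative vertex weights $\lambda$ on an $n$-vertex graph, the minimum of $e(U)/\min\{\lambda(U),\lambda(V\setminus U)\}$ can be approximated within $O(\log n)$ in polynomial time [22]. We call this the sparsest cut algorithm.

### C. Legs, Blocks, and Chains

A *leg* is an edge with only one endpoint, through which a packet can enter or leave. Legs are not counted in $e(\cdot)$. A graph is *subcubic* if every vertex meets at most three edges, legs included. Each leg has a weight in $(0,1]$, equal to 1 unless stated otherwise, and $\lambda(U)$ is the weight of the legs at $U$.

A *pair* consists of a source leg and a sink leg of equal weight, which is also called the weight of the pair. A code *serves* the pair if it moves one whole packet from the first leg to the second.

For $0<\alpha\le1$, the legs are *$\alpha$-linked* if

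$$e(U)\ge\alpha\min\{\lambda(U),\lambda(V\setminus U)\}\qquad\text{for all }U\subseteq V.$$

Deleting legs preserves this property. For unit weights, Menger's theorem then gives at least $\alpha w$ disjoint paths between any two disjoint sets of $w$ legs.

The boundary $\partial C$ of a vertex set $C$ consists of the edges leaving $C$ and the legs at $C$. Put $b(C)=|\partial C|$. We call $C$ an *$\alpha$-block* if $G[C]$ is connected and $\partial C$, regarded as the set of legs of $G[C]$, is $\alpha$-linked.

Given some disjoint vertex sets, a *connector* is a path whose first and last edges are legs or boundary edges, and whose interior vertices avoid the sets. It may consist of a single leg or edge. In a subcubic graph, disjoint connectors have no common interior vertex.

Fix an integer $\ell=\Theta(\log M)$, larger than a sufficiently large absolute constant, such that $2^\ell\ge48M^2$. Every graph below has at most $2^\ell/3$ vertices. Put

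$$\Lambda=2^{\lceil\sqrt{\ell\log\ell}\,\rceil},\qquad \alpha_1=\ell^{-5},\qquad\beta=\ell^{-10}/\Lambda .$$

A *chain* of length $r$ and width $w$, from a leg set $S$ to a leg set $F$, consists of disjoint connected vertex sets $D_1,\dots,D_r$ and mutually disjoint connectors such that:

- $w$ connectors join $S$ to $D_1$, $w$ join each $D_j$ to $D_{j+1}$, and $w$ join $D_r$ to $F$;
- the $2w$ connector edges in $\partial D_j$ are $\beta$-linked in $G[D_j]$ for every $j$.

A *paired chain* is a chain of length 2 from the source legs of $w$ pairs to the sink legs of the same pairs. A claim that a chain of width 0 exists is vacuous.

The following grouping argument is standard [11].

*Lemma 1:* Let a connected subcubic graph have total leg weight at least $K\ge3$. Any spanning tree can be cut into subtrees, called *groups*, each of leg weight between $K$ and $4K$. Suppose also that the legs are $\alpha$-linked and $K\ge9/\alpha$. Then any set of legs with at most one in each group, given unit weights, is $0.9$-linked.

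*Proof:* Root the tree at a leaf. A lowest subtree of weight at least $K$ has weight less than $2K+3\le3K$. Detach such subtrees while the remaining weight exceeds $4K$.

Now let a cut have $e$ edges and at least $j$ selected legs on each side. It splits at most $e$ groups, so each side contains at least $j-e$ whole groups. Hence $e\ge9(j-e)$. ■

## III. Problem Formulation

Session $i$ has a concave nondecreasing utility $U_i$ with $U_i(0)=0$, given by its values at $0,\dots,|E|$. The integral rate control problem is

$$\max\ \sum_i U_i(x_i)\quad\text{subject to }x\text{ being delivered by a one-shot code}. \tag{3}$$

The choice $U_i(x)=\min\{x,1\}$ gives the coded version of the edge-disjoint paths problem.

Let $\bar U_i$ interpolate $U_i$ linearly between consecutive integers. An upper bound on (3) is

$$\max\ \sum_i\bar U_i(R_i)\quad\text{subject to }R\ge0\text{ and (2)}. \tag{4}$$

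For $U_i(x)=x$, this is the cut-set bound on the sum capacity. Our task is to round a solution of (4) to a pairwise XOR code.

## IV. The Rate Control Algorithm

The algorithm rests on two propositions. The first sends pairs to much smaller subgraphs, and finds a paired chain if many pairs have their two ends sent to different subgraphs. It is proved in Appendix B.

*Proposition 1:* Let a connected subcubic graph have $n>\Lambda$ vertices and $2k$ legs, which are $0.9$-linked and form $k$ pairs. One can find disjoint $\alpha_1$-blocks with at most $2n/\Lambda$ vertices each, a set of $\lfloor\alpha_1k/500\rfloor$ pairs, and disjoint connectors joining all legs of these pairs to the blocks, with the following property.

Take any $p$ disjoint ordered pairs of these legs, not necessarily original pairs, such that the two legs of each are joined to different blocks. Then one can find a paired chain for $\lfloor p/(6\Lambda^2)\rfloor$ of them.

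The second is proved in Section V.

*Proposition 2:* In a subcubic graph, a paired chain of width $w$ supports a pairwise XOR code serving $\lfloor w/\Lambda^{O(\log\ell)}\rfloor$ of its pairs.

All constructions run in expected polynomial time. Each random step succeeds with at least constant probability, and is repeated until its required outcome is verified. Let $\Gamma=\Lambda^{c\log\ell}$ for a sufficiently large constant $c$.

**Algorithm $\mathcal A$** (the input is a vector $R$ in the cut region):

*Initialization phase:*

1) Replace session $i$ by $\lceil R_i\rceil$ pairs of legs at $s_i$ and $t_i$, of total pair weight $R_i$.
2) Replace each vertex with $d$ incident edges and legs by $d$ paths of $\max\{d-1,1\}$ vertices. Attach one incident edge or leg to the start of each path. Join every two paths by an edge, using each vertex for at most one such edge. The result is subcubic.
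3) Repeatedly split a part into components, or along a cut of ratio below $1/(8\ell)$ found by the sparsest cut algorithm. At the end, discard the pairs whose legs lie in different parts. Each part that contains a pair is an *instance*.

*Iteration phase:* Process each instance, of total pair weight $W$, as follows.

1) If $W\le\Gamma$, route one pair and stop.
2) Form groups by Lemma 1 with $K=9/\alpha_1$. Select a maximal set of pairs no two of which meet a common group. If at least half of them lie within single groups, route those inside their groups and stop. Otherwise keep only the other selected pairs, with unit weights.
3) Apply Proposition 1. If at least half of the returned pairs have their legs joined to different blocks, find the paired chain, apply Proposition 2, and stop.
4) Otherwise, every block that receives both legs of some pair becomes a new instance. Its pairs are formed by the last edges of the connectors of such pairs.

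*Theorem 1:* For every undirected network and every $R$ in its cut region, there is a pairwise XOR code delivering a vector $x$ with $x_i\le\lceil R_i\rceil$ and

$$\sum_i x_i\ \ge\ \frac1\rho\sum_iR_i,\qquad \rho=2^{O(\sqrt{\log M}\,(\log\log M)^{3/2})}. \tag{5}$$

For rational $R$, Algorithm $\mathcal A$ finds it in expected polynomial time.

*Proof:* Put $W_0=\sum_iR_i$. Summing (2) over single vertices gives $W_0\le|E|$. Hence there are at most $M$ pairs, and the expanded graph has at most $16M^2$ vertices. A code in that graph gives a code in $G$, since each node can simulate its replacement.

The expansion preserves (2). Suppose a cut puts $j\le d/2$ attachment points of a replacement on one side. If all the paths starting on the other side are cut, at least $j$ internal edges are cut. If one of them is uncut, each of the $j$ minority paths is cut or has its edge to that path cut, with the same conclusion. Move every replacement to its majority side and apply (2). Each moved attachment changes the cut size or the separated weight by at most one, and is paid for by an internal cut edge.

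In the decomposition, charge each nonempty cut to the legs on its lighter side. That side has weight above 1 and at most half the weight of its part, so a leg is charged at most $\ell$ times. Thus at most $2W_0\ell/(8\ell)=W_0/4$ edges are cut. Summing (2) over the parts shows that pairs of weight at most $W_0/4$ are discarded. By the guarantee of the sparsest cut algorithm, every initial instance is $\alpha_1$-linked. Later instances are $\alpha_1$-linked because they are $\alpha_1$-blocks.

Consider an instance with $W>\Gamma$. It has more than $\Lambda$ vertices. Every pair meets a group occupied by a selected pair, so at least $W/(8K)$ pairs are selected. Step 2 therefore routes or keeps at least $\alpha_1W/144$ pairs, and the kept legs are $0.9$-linked. Half of the pairs returned in Step 3 number at least $W/\ell^{11}$. For large $c$, an instance that stops in Step 1, 2, or 3 thus serves at least $W/\Gamma$ pairs.

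Step 4 passes on weight at least $W/\ell^{11}$. Its blocks and connectors are disjoint, so the codes of the new instances can be combined. It divides the number of vertices by at least $\Lambda/2$, so the recursion has depth $O(\sqrt{\ell/\log\ell})$. The total loss is

$$\tfrac43\,\Gamma\,\ell^{O(\sqrt{\ell/\log\ell})}=\Lambda^{O(\log\ell)},$$

which is (5). ■

*Theorem 2:* For every undirected network with utilities as in Section III, one can find in expected polynomial time a pairwise XOR code whose utility is at least $1/\rho$ times the optimum of (4), and hence of (3). Here $\rho$ has the form in (5).

*Proof:* Maximize $\sum_i\bar U_i(R_i)$ over fractional routings by linear programming. The solution satisfies (2). By Section II-B and concavity, its value $v$ is within a factor $O(\log M)$ of (4).

Split session $i$ into sessions $j=1,\dots,\lceil R_i\rceil$, with rate $\min\{1,R_i-j+1\}$ and price $U_i(j)-U_i(j-1)$. Then $v$ is the sum of rate times price. Let $u$ be the largest price. If $u\ge v/2$, route one packet of the corresponding session.

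Otherwise, prices at most $u/M$ contribute less than $v/2$. The others fall into $O(\log M)$ classes, within which prices differ by a factor of at most 2. Apply Theorem 1 to the class with the largest contribution. By concavity, $U_i(x_i)$ is at least the total price of the $x_i$ packets served for session $i$. The logarithmic losses are absorbed in $\rho$. ■

Contribution 3 follows by taking $U_i(x)=x$, or $U_i(x)=\min\{x,d_i\}$ for integer demands $d_i$. Both the coded optimum and the fractional routing optimum are then within a factor $\rho$ of (4).

## V. The Coding Scheme

We first consider packets of two colors, and require only that each packet leave at a leg of its own color. We then use this operation repeatedly to reach prescribed sinks.

### A. Resolving a Conflict

Consider a graph with four legs $a_1,a_2,c_1,c_2$. We call it a *crossing* if:

- the two pairings of its legs other than $\{a_1a_2,c_1c_2\}$ can each be realized by disjoint paths;
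- the pairing $\{a_1a_2,c_1c_2\}$ can be served by a subdivided grail, whichever direction is chosen for each pair.

*Lemma 2:* Let a subcubic graph $D$ be partitioned into connected *cells*, each red or blue. Let its legs be $a_1,a_2$ at red cells and $c_1,c_2$ at blue cells. Suppose marks are placed on vertices so that every cell has more than $2\theta$ marks, while every cut with at most four edges has a side with at most $\theta$ marks. Then $D$ contains disjoint $a_1a_2$ and $c_1c_2$ paths, or $D$ is a crossing.

*Proof:* We shrink an induced subgraph $D'$ with four *ports*, starting from $D$ and its legs. We maintain four conditions:

- the legs are joined to their ports by disjoint paths outside $D'$;
- every edge leaving $D'$ is a port, and each port enters a cell of its own color;
- each cell meets $D'$ in a connected set;
- $D\setminus D'$ has at most $\theta$ marks.

Let $(X,X')$ be a cut of $D'$ that has no edges, or that has at most two edges and one port of each color on each side. At most four edges of $D$ leave $X$. Hence $X$ or $X'$ has at most $\theta$ marks, and we may assume that $X$ does. Then every cell meets $X'$. If the cut has no edges, it follows that $X$ is empty. So $D'$ is connected.

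In the other case, the cells of the two ports at $X$ each contain a cut edge. Therefore each contains exactly one, and no other cell meets $X$. Join these two ports to the cut edges inside their own cells, make the cut edges the new ports, and replace $D'$ by $X'$. The set $D\setminus X'$ has at most $2\theta$ marks, and at most four edges leave it. Since there are at least two cells, $X'$ has more than $2\theta$ marks. So $D\setminus X'$ has at most $\theta$ marks, and all four conditions persist.

When shrinking stops, every cut with one port of each color on each side has at least three edges. Name the ports after their legs, and take $a_1,c_1$ as inputs. Menger's theorem gives two disjoint paths to $a_2,c_2$. Unless these are the desired paths, they are a path $P$ from $a_1$ to $c_2$ and a path $Q$ from $c_1$ to $a_2$.

Every cut separating $P$ from $Q$ has at least three edges. Thus three disjoint paths join $P$ to $Q$, with interiors avoiding both. Their ends are distinct because $D$ is subcubic. If two of them meet $P$ and $Q$ in opposite orders, they yield disjoint $a_1a_2$ and $c_1c_2$ paths. Otherwise they form the grail (1).

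The other choices of inputs are symmetric, and their paths $P,Q$ supply both remaining pairings. ■

### B. Ordering the Transmissions

The next lemma removes deadlocks. It uses Hu's description of two flows by their sum and difference [23].

*Lemma 3:* Suppose red and blue paths join distinct input legs to distinct output legs. Suppose they are disjoint outside a family of vertex-disjoint crossings, each traversed by two paths through its four legs. Then a pairwise XOR code moves the input packets to distinct output legs of the same colors.

*Proof:* Contract each crossing to a vertex of degree four, and regard the path segments between crossings as edges. Let $A$ orient all paths forward. Let $B$ orient red paths forward and blue paths backward. Both orientations are *balanced*: each vertex has two incoming and two outgoing edge ends.

A pairing of the ends at a vertex is *compatible* with an orientation if it matches incoming ends with outgoing ends. A balanced orientation is compatible with exactly two of the three pairings.

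Suppose $A$ has a directed cycle through a vertex $v$. Reversing the cycle gives a balanced orientation $A'$ with the same directions on the legs, and changes which pairing at $v$ is incompatible. So every pairing at $v$ is compatible with $A$ or with $A'$. Two pairings are compatible with $B$, and two can be realized by disjoint paths in the crossing. Some pairing has both properties. Replace $v$ by its two paths, and keep whichever of $A,A'$ is compatible. Discard any closed curve that contains no vertex.

This step removes a vertex and preserves balance and all directions on legs. Repeat it until $A$ is acyclic.

Now call an edge red if $A$ and $B$ agree on it, and blue otherwise. The legs keep their colors. Since $B$ is balanced, each vertex has as many incoming as outgoing red edges under $A$. Process the vertices in topological order, and at each one move the two packets to outgoing edges of their colors. A crossing can do this by disjoint paths or by a grail. ■

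### C. Exchanging Many Packets

*Lemma 4:* There is an integer $L=\Lambda^{O(1)}$ with the following property. Let the legs of a connected subcubic graph be $\beta$-linked and partitioned into *bundles* of $L$ legs. For each of two colors, assign the bundles integer supplies in $[-2,2]$ that sum to zero.

Then there is a pairwise XOR code in which, for each color, a bundle of supply $s>0$ takes in $s$ packets and a bundle of supply $s<0$ gives out $-s$ packets. Every packet taken in is given out exactly once, unchanged and with its color.

The proof is in Appendix D. To perform exchanges one after another we need a long chain, which is constructed in Appendix C.

*Lemma 5:* Let $S,F$ be disjoint sets of $w$ legs in a connected subcubic graph, with $S\cup F$ $\beta$-linked. For $2\le r\le\ell^3$, one can find a chain from $S$ to $F$ of length $r$ and width $\lfloor w/\Lambda^{O(\log r)}\rfloor$.

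### D. Serving a Paired Chain

*Proof of Proposition 2:* Let the paired chain have sets $C_1,C_2$, and put $T=100\ell^2$. Apply Lemma 5 inside $C_1$, from its incoming to its outgoing connector edges. We obtain a chain $D_1,\dots,D_{4T+1}$ of width $w'=\lfloor w/\Lambda^{O(\log\ell)}\rfloor$. Put $z=2\lfloor\beta w'/(32L)\rfloor$. We may assume $z>0$.

*Junctions.* In each odd-numbered $D_j$, take $\lceil\beta w'\rceil$ disjoint paths from incoming to outgoing connectors, and extend them to a spanning tree. Apply Lemma 1 with $K=2L$, counting only the first edges of these paths as legs. This gives $u\ge\beta w'/(8L)$ groups and breaks at most $u-1$ paths.

A group with fewer than $L$ intact paths contains the starts of more than $L$ broken ones. So at least $u/2\ge z$ groups have $L$ incoming and $L$ outgoing connectors. Keep $z$ of them and call them *junctions*. They form layers $0,\dots,2T$.

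Apply Lemma 4 to the even-numbered set between two consecutive layers, with one bundle for each adjacent junction. Half of the earlier junctions, which we may choose freely, each supply two red packets. The others each supply two blue packets. Every later junction receives one packet of each color.

Draw an arc for each of these transfers. Between consecutive layers all in-degrees and out-degrees equal 2. Hence the transition probabilities $P(a,x)$ of the forward random walk between any two layers are doubly stochastic.

*Mixing.* We choose the halves as in [17]. For $x$ in the current layer, let $v_x$ be the vector $(P(a,x)-1/z)_a$, indexed by layer 0. These vectors sum to zero. Put $\Phi=\sum_x\|v_x\|^2$, and let $\xi_x$ be the inner product of $v_x$ with a common random $\pm1$ vector.

The sum $\sum_x\xi_x^2$ has mean $\Phi$ and second moment at most $3\Phi^2$. By the Paley–Zygmund inequality it is at least $\Phi/2$ with probability at least $1/12$. By Hoeffding's inequality,

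$$(\xi_x-\xi_y)^2\le10\ell\,\|v_x-v_y\|^2\quad\text{for all }x,y,$$

except with probability $2z^2e^{-5\ell}$. Fix an outcome with both properties, and split the layer at a median $\eta$ of the $\xi_x$.

Each new junction has vector $(v_x+v_y)/2$, where $x$ is red and $y$ is blue. Summing over the new junctions, $\Phi$ falls by

$$\frac14\sum\|v_x-v_y\|^2\ \ge\ \frac1{40\ell}\sum(\xi_x-\xi_y)^2\ \ge\ \frac{2}{40\ell}\sum_x(\xi_x-\eta)^2\ \ge\ \frac{\Phi}{40\ell}.$$

After $T$ steps, $\Phi\le ze^{-2.5\ell}\le1/(4z^2)$. Thus every transition probability from layer 0 to layer $T$ is at least $1/(2z)$. Do the same from layer $T$ to layer $2T$.

*Routes.* Choose one incoming connector for each junction of layer 0, and one outgoing connector for each junction of layer $2T$. The former identify $z$ source legs, and the latter lead to $z$ edges entering $C_2$. Inside $C_2$, at least $\beta z$ disjoint paths join these edges to the connectors of the corresponding sink legs. We obtain at least $\beta z$ requests $(a,d)$, with distinct junctions $a$ in layer 0 and distinct junctions $d$ in layer $2T$. Meeting a request serves a pair.

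Independently for each request, choose a uniform junction $y$ in layer $T$. Let its route be the walk from $a$ conditioned on visiting $y$ and $d$. It visits a junction $x$ in the first half with probability

$$\sum_y\frac{P(a,x)P(x,y)}{z\,P(a,y)}\le2P(a,x).$$

In the second half the corresponding bound is $2P(x,d)$. So each junction lies on at most two routes in expectation, and each route meets at most $4T+2$ others in expectation. Markov's inequality and Turán's theorem give $\Omega(\beta z/T)$ routes no two of which share a junction.

Execute the exchanges in order. A junction on a selected route forwards that one packet through its tree. All other inputs of the exchanges receive the zero packet. Every link is used at most once, and only grails combine packets. ■

## VI. Conclusion

With indivisible packets, routing in an undirected network can lose a polynomial factor of the sum capacity. Adding the grail reduces the loss to a subpolynomial factor, and a suitable code can be found in expected polynomial time. The algorithm is centralized and its constants are large. We do not know whether the factor can be made polylogarithmic, or whether a distributed algorithm can attain it.

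## Appendix A
## Two Lemmas on Blocks

*Lemma 6:* Let a graph be partitioned into $\alpha$-blocks. For every vertex set $U$ there is a union $U'$ of blocks meeting $U$ such that

$$e(U')+\lambda(U\triangle U')\le e(U)/\alpha .$$

Consequently, if the legs are $\alpha'$-linked after the blocks are contracted, they are $\alpha\alpha'$-linked in the original graph.

*Proof:* Move each block to the side holding the majority of the inner ends of its boundary. If $j$ of these ends change sides, the block contained at least $\alpha j$ cut edges. This proves the inequality.

If each side of the original cut has at least $j$ legs, then $e(U')\ge\alpha'(j-\lambda(U\triangle U'))$. Hence $\alpha'j\le e(U)/\alpha$. ■

In the next lemma, *admissible* has one of three meanings: every set, every set with at most $\nu$ vertices, or every set with $b\le\tau$. Single vertices are assumed admissible. The potential in the proof is of the type used in [7].

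*Lemma 7:* Let a graph have at most $2^\ell$ edge ends and legs in total, and let $b(U)\ge1$ for all nonempty $U$. For $0<\delta\le1/2$, there is a partition into admissible $(\delta/\ell^3)$-blocks such that every union $U$ of blocks satisfies:

(a) if $U$ is admissible, then $\sum_{C\subseteq U}b(C)\le(1+2\delta)b(U)$, the sum being over blocks;

(b) if $C$ is a block outside $U$ and $U\cup C$ is admissible, then $e(U,C)\le2\delta\,b(U)$.

*Proof:* Put $g(x)=x+(\delta/\ell)x\log x$, with $g(0)=0$. On the integers in $[0,2^\ell]$ we have $x\le g(x)\le(1+\delta)x$, and the increments of $g$ lie in $[1,1+2\delta]$. Start with single vertices and use the potential $\sum_Cg(b(C))$.

Suppose a part has a cut with $e$ edges that divides its boundary into $b_1\le b_2$ elements, where $e<\delta b_1/(8\ell)$. Both sides are admissible. Since $g(b_1+b_2)-g(b_1)-g(b_2)\ge\delta b_1/\ell$, splitting lowers the potential by at least $\delta b_1/\ell-4e\ge\delta/(2\ell)$.

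If (a) fails, merging $U$ lowers the potential by at least $\delta b(U)$. If (b) fails, merging $U\cup C$ changes it by at most

$$(1+2\delta)b(U)-2e(U,C)-b(U)<-2\delta b(U).$$

The process therefore ends, at a partition with all the stated properties. ■

For the running time, the sparsest cut algorithm either finds a split or certifies that a part is a $(\delta/\ell^3)$-block. We need not search for merges. The proofs below invoke (a) and (b) only for polynomially many sets, which they compute. If an inequality fails for one of these sets, we merge, resume splitting, and restart the argument from the improved partition. Since $1/\delta=\Lambda^{O(1)}$ in every application, there are polynomially many restarts.

## Appendix B
## Proof of Proposition 1

*Proof:* Apply Lemma 7 with $\delta_1=\ell^{-2}$, admitting sets with at most $2n/\Lambda$ vertices. Call the resulting $\alpha_1$-blocks *clusters*. A cluster is *large* if it has more than $n/\Lambda$ vertices or more than $k$ legs. At most $\Lambda$ clusters are large.

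Let $f$ be the maximum number of disjoint connectors from legs to large clusters. By Menger's theorem,

$$f=\min\{e(U)+\lambda(V\setminus U):\ U\text{ avoids the large clusters}\}. \tag{6}$$

In each of two cases we specify the blocks, pairs, and connectors. For the $p$ ordered pairs in the statement, we then find disjoint $\beta$-blocks $C_1,C_2$ such that

$$w\ge p/(2\Lambda^2)\text{ pairs have their first leg joined to }C_1\text{ and their second to }C_2. \tag{7}$$

*Case 1: $f\ge\alpha_1k/100$.* The blocks are the large clusters. Let $Z$ consist of the legs of any $\lfloor f/4\rfloor$ pairs, and let $U$ avoid the large clusters. If $\lambda(U)\le k$, then $e(U)\ge0.9\lambda(U)$. Otherwise $e(U)\ge0.9\lambda(V\setminus U)$, and (6) gives $e(U)\ge9f/19\ge0.9|Z|$.

By Menger's theorem, at least $0.9|Z|$ legs of $Z$ have disjoint connectors to the blocks. Both legs are thus connected for at least $\lceil0.8\lfloor f/4\rfloor\rceil\ge\lfloor f/5\rfloor$ pairs, which is enough. Statement (7) follows by the pigeonhole principle.

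*Case 2: $f<\alpha_1k/100$.* By (6) and Lemma 6, some union $X$ of non-large clusters satisfies

$$2e(X)+\lambda(V\setminus X)<k/50 .$$

Remove clusters from $X$ while this lowers the left side. At least $0.98k$ pairs still have both legs in $X$. The blocks are the clusters in $X$, and each connector is a single leg.

For a cluster $C\subseteq X$, put $x=e(C,X\setminus C)$ and $y=e(C,V\setminus X)$. Since $C$ was not removed, $2y\le2x+\lambda(C)$. Since $\lambda(C)\le k$, we also have $\lambda(C)\le\frac{10}9(x+y)$. Hence $y\le3.5x$ and $b(C)\le10x$. By Lemma 7(b), $C$ has at most $20\delta_1x$ edges to any other single cluster in $X$.

Color the clusters in $X$ red or blue independently and uniformly. By Hoeffding's inequality, $C$ has at least $x/4\ge b(C)/40$ edges to other clusters of its own color, except with probability $e^{-\ell^2/160}$. Also, with probability at least $1/7$, at least $p/8$ of the ordered pairs go from red to blue. Fix a coloring with all these properties.

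Contract each red cluster, and regard edges to non-red vertices as legs. Apply Lemma 7 to this graph with $\delta_2=\delta_1/\Lambda$, admitting every set. Call the resulting sets *regions*. By Lemma 6, each region is a $\beta$-block of the original graph.

We claim that every region has more than $2n/\Lambda$ vertices. Let $Y$ be the union of the regions that do not, and let $B$ be the sum of $b(C)$ over the clusters in $Y$. At least $B/40$ of the boundary elements counted in $B$ lead to red clusters. They are of three kinds.

- At most $2\delta_1B$ stay within a region, by (a) for the clusters.
- At most $2\delta_2B$ join different regions in $Y$, by (a) for the regions.
- At most $\Lambda\delta_2B=\delta_1B$ lead to the other regions, by (b), since there are fewer than $\Lambda/2$ of those.

Thus $B/40\le5\delta_1B$, so $Y$ is empty. There are therefore fewer than $\Lambda/2$ red regions. The same argument applies to blue, and the pigeonhole principle gives (7).

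*Completing the chain.* Let $\mathcal P$ be the $2w$ connectors in (7). A cut with $e$ edges that separates $C_1$ from $C_2$ has at least $w-e$ legs on each side. So $e\ge0.9(w-e)$, and there are $\lfloor w/3\rfloor$ disjoint connectors from $C_1$ to $C_2$. Choose such a family $\mathcal Q$ with the fewest edges outside $\mathcal P$. We use a standard rerouting argument (compare [24]).

Suppose that $P\in\mathcal P$, ending at $C_i$, meets $\mathcal Q$ although its last edge is not used by $\mathcal Q$. Follow $P$ backward to the first vertex $v$ on some $Q\in\mathcal Q$. Replace the segment of $Q$ between $v$ and $C_i$ by that of $P$. The old segment had an edge outside $\mathcal P$, since otherwise it would lie in $P$ and contain its last edge. This contradicts the choice of $\mathcal Q$.

Hence $\mathcal Q$ meets at most $2\lfloor w/3\rfloor$ members of $\mathcal P$. At least $\lfloor w/3\rfloor$ pairs keep both connectors, and they give the paired chain. ■

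## Appendix C
## Proof of Lemma 5

*Proof:* First let $r=2$. We describe one round on an $n$-vertex graph in which $S\cup F$ is $\alpha$-linked and $|S|=|F|=w$. Here $\alpha=\beta$ in the first round and $\alpha=\alpha_1$ afterward. If $n\le\Lambda$, or if one of the counts below is zero, then $w\le\Lambda^{O(1)}$ and we stop with width 0.

Form groups with $K=9/\alpha$. Each of $S$ and $F$ meets at least $w/(4K)$ groups. We can thus select $\lfloor w/(8K)\rfloor$ legs of each, all in distinct groups. They are $0.9$-linked. Pair the selected legs of $S$ arbitrarily with those of $F$, and apply Proposition 1.

If at least half of the returned pairs have their legs joined to different blocks, we obtain a chain. Otherwise let $q$ pairs have both legs joined to a common block. There are two possibilities.

- No block receives more than $q/2$ of them. List them block by block, and pair each $S$-leg with the $F$-leg that is $\lfloor q/2\rfloor$ places later, cyclically. Every new pair uses two blocks, so Proposition 1 again gives a chain.
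- One block receives more than $q/2$ of them. Start a new round in that block, with the last edges of these connectors as legs. A chain found there extends along the connectors.

There are $O(\sqrt{\ell/\log\ell})$ rounds. The first and last lose a factor $\Lambda^{O(1)}$, and each other round loses $\ell^{O(1)}$. The resulting width is $\lfloor w/\Lambda^{O(1)}\rfloor$.

To double the length of a chain, apply the case $r=2$ inside every odd-numbered set, and discard the old connectors that are not continued. Then do the same inside every even-numbered set. After each of these two steps, discard connectors to make the widths equal. This preserves linkedness, and the total loss is $\Lambda^{O(1)}$.

Start with the whole graph as a chain of length 1 and double $\lceil\log r\rceil$ times. In the last round, split only as many sets as needed. ■

## Appendix D
## Proof of Lemma 4

*Proof:* Put

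$$\delta=\frac{\beta^2}{\ell^{10}},\quad \alpha=\frac{\delta}{\ell^3},\quad K=\frac9\alpha,\quad h=\frac{\ell^{10}}{\beta\delta^2},\quad \tau=\frac h\delta,\quad \Delta=\tau h,$$

$$\kappa=\ell^5,\quad\sigma=\frac{\ell^4}\beta,\quad q=\frac1{2\ell+4},\quad\gamma=\frac{\beta q^2}{128\ell\Delta},\quad L=\Big\lceil\frac{4\Delta^2}{q\gamma}\Big\rceil .$$

Then $L=\Lambda^{O(1)}$. We partition the graph into cells and color them at random, so that each color can carry its own flow.

*Step 1: Cells.* Apply Lemma 7 with this $\delta$, admitting sets with $b\le\tau$. A block $C$ is a *hub* if $b(C)\ge h$, and is *light* otherwise. For every union $U$ of blocks and every light block $C$ outside it,

$$e(U,C)\le2\delta\,b(U). \tag{8}$$

Indeed, (b) applies if $b(U)\le\tau-h$, and otherwise $e(U,C)<h\le2\delta b(U)$.

A light block is *tiny* if $b(C)<1/(2\delta)$. By (8), a tiny block has no edge to another light block. A light block is *weak* if at least $\beta b(C)/16$ of its edges lead to hubs, and is *strong* otherwise.

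By Lemma 1, divide each hub into connected groups, each incident with between $K$ and $4K$ elements of the hub's boundary. Attach every weak block to an adjacent group, so that each group receives at most $\sigma$ non-tiny blocks. To see that this is possible, spread each non-tiny weak block equally over its at least $\beta/(32\delta)$ edges to hubs. A group receives at most $128K\delta/\beta\le\sigma-1$, and flow integrality gives the assignment. A group also receives at most $4K$ tiny blocks.

A *cell* is a strong block, or a group with its attached blocks. A *unit* is a strong block, or a hub with its attached blocks. Cells and units are connected, and each unit has $b\le\Delta$. Let $H$ be the simple graph on the cells in which two cells are adjacent if they lie in one unit or are joined by an edge. It has at least $L/\Delta>\kappa$ vertices.

*Step 2: $H$ is $\kappa$-vertex-connected.* Suppose a set $J$ of fewer than $\kappa$ cells disconnects $H$. Each unit meets at most one component of $H-J$. Choose a component whose units contain at most half of the legs. Let $U$ be the union of these units, with the weak blocks that lie in cells of $J$ removed. Then $U$ is a nonempty union of blocks, and linkedness gives

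$$e(U)\ge\beta b(U)/2 . \tag{9}$$

Every edge leaving $U$ is of one of two kinds. It may be a boundary edge of a hub, incident with a group in a cell of $J$. Otherwise its outer end lies in a light block in a cell of $J$.

The cells of $J$ contain at most $\kappa\sigma$ light blocks that are strong or non-tiny. By (8), these account for at most $2\kappa\sigma\delta b(U)\le\beta b(U)/8$ edges. The groups and the tiny weak blocks account for at most $4\kappa K/\delta\le\beta h/16$ edges. With (9), this gives $b(U)\le h/6$.

Lemma 7(a) now gives $\sum_{C\subseteq U}b(C)\le2b(U)<h$. So $U$ contains no hub, and therefore consists of strong blocks. It has at most $\beta b(U)/8$ edges to hubs and none to tiny blocks outside it. Hence $e(U)\le\beta b(U)/4$, contradicting (9).

*Step 3: Each color is connected.* Give each cell an independent uniform label in $\{\text{red},\text{blue}\}\times\{0,\dots,\ell+1\}$. Fix a color, and let $Z_j$ be its cells with index at most $j$. Given $Z_0,\dots,Z_j$, every other cell joins $Z_{j+1}$ independently with probability at least $q$. All the exceptional events in Steps 3 and 4 have total probability $e^{-\Omega(\ell)}$.

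Since $H$ has minimum degree at least $\kappa$, we may assume that every cell has a neighbor in $Z_0$. A bundle meets at least $L/\Delta$ cells. By the Chernoff bound, we may also assume that every bundle has at least $qL/(2\Delta)$ legs in $Z_0$.

Suppose $H[Z_j]$ is disconnected, and let $A$ be a component. By Step 2, there are $\kappa$ paths from $A$ to $Z_j\setminus A$ with vertex-disjoint interiors outside $Z_j$. On each, consider the last interior vertex adjacent to $A$. The next vertex lies in $Z_j\setminus A$ or has a neighbor there. So each path can be shortened to have at most two interior vertices.

Consequently $A$ merges with another component in $Z_{j+1}$, except with probability $e^{-\kappa q^2}\le e^{-\ell^2}$. No new components arise, because every cell has a neighbor in $Z_0$. The number of components thus halves at each step, and $Z=Z_\ell$ is connected.

*Step 4: Each color has large cuts.* Put $Z'=Z_{\ell+1}$. Before exposing $Z'$, give each cell outside $Z$ an adjacent *parent* in $Z$. A cell in $Z$ is its own parent.

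Consider a bipartition of $Z$ with $s\ge1$ crossing edges. Since $H[Z]$ is connected, there are at most $4^{\ell s}$ such bipartitions. Extend it to $H$ by putting each cell with its parent, and take a maximum matching of crossing edges, of size $\mu$.

Suppose $q^2\mu\ge32\ell s$. By the Chernoff bound, at least $q^2\mu/2$ matching edges have both ends in $Z'$, except with probability $e^{-4\ell s}$. A union bound lets us assume this for all these bipartitions. With their parent edges, the surviving matching edges form disjoint paths in $H[Z']$ between the two sides of $Z$. If instead $q^2\mu<32\ell s$, we use the $s$ original crossing edges. In either case, every cut of $H[Z']$ extending the bipartition has at least $q^2\mu/(32\ell)$ edges.

Suppose each side of $Z$ has at least $j$ legs. Remove the at most $2\mu$ units touched by the matching. Each remaining unit lies on one side of the extension to $H$, and no edge joins remaining units on opposite sides. Applying linkedness to the union of those on one side gives

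$$2\mu\Delta\ge\beta(j-2\mu\Delta).$$

Hence $\mu\ge\beta j/(4\Delta)$. It follows that the legs in $Z$ are $\gamma$-linked in $H[Z']$.

*Step 5: Paths.* Spread the supply of each bundle equally over its legs in $Z$. Each leg receives at most $4\Delta/(qL)\le\gamma/\Delta$ in absolute value. The net supply on either side of a cut of $H[Z']$ is therefore at most $1/\Delta$ times the size of the cut. So these supplies can be routed in $H[Z']$ with load at most $1/\Delta$ on every edge.

Contract the units, and represent each remaining edge of $H$ by an original edge between its two cells. Since a unit has $b\le\Delta$, the flow through it is at most 1. By integrality of flows with vertex capacities, the bundle supplies can be met by paths no two of which share a unit. These paths enter and leave units only through cells of the fixed color.

Do this for both colors. A red path and a blue path share no leg and no edge between units. In a unit used by one path, join its entry to its exit by any path.

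A unit used by two paths contains a hub. Put a mark at the inner end of each element of that hub's boundary. Every cell of the unit has at least $9/\alpha$ marks. Since the hub is an $\alpha$-block, every cut of the unit with at most four edges has a side with at most $4/\alpha$ marks. By Lemma 2 with $\theta=4/\alpha$, the two paths can be completed disjointly or the unit is a crossing. Lemma 3 now gives the code. ■
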